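# The Absolute Value Penalty Function Method for Bounded Separable Fuzzy Optimization Problems without Invexity: Sharp Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** - The absolute value penalty function method for fuzzy optimization has so far been justified under convexity or invexity hypotheses. We analyze it without such hypotheses, for problems whose fuzzy objective and $m$ fuzzy constraints are sums of $N$ uniformly bounded terms, each depending on its own block of variables. The membership functions are arbitrary, and $m$ is fixed in the estimates below. Suppose that there is a Slater point with margin $\sigma N$ and that the endpoints of the constraint data lie on a fixed grid. We prove that the penalization is then exact above a threshold of order $\sigma^{-1}\log(2/\sigma)$, independently of $N$. Two further results need neither of these assumptions and hold for each fixed penalty parameter. A point which cannot be improved by changing $k$ blocks cannot be improved at all membership levels by more than $O(N\log(2k)/k)$. Any dominating point can be reached by one-block moves along which the penalty function exceeds its initial value by $O(\log 2N)$ at most. One family of examples shows that all three orders are optimal. We also give a descent algorithm whose penalty parameter is prescribed in advance.

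**Key-Words:** - fuzzy optimization, separable nonconvex problem, fuzzy constraint, nondominated solution, absolute value exact penalty function, error bound, discrepancy.

## 1 Introduction

Many planning models consist of a large number of separate decisions linked by a few shared resources. The decisions are often discrete or otherwise nonconvex, and their costs and resource requirements are known only imprecisely. Since [1], such data have been modeled by fuzzy numbers, and the solutions sought are the nondominated ones, [2]. Their theory rests largely on convexity and its generalizations, in particular invexity (see, for example, [3], [4]).

Exact penalty functions replace a constrained problem by a single problem without the linking constraints, [5]. Antczak [6] applied the absolute value penalty function to problems with a fuzzy objective and crisp constraints. Assuming invexity with respect to a common kernel, he related the solutions of the two problems for penalty parameters above the largest Lagrange multiplier. His last example shows that, without invexity, one may lose both exactness and the decreasing paths leading to a solution. He also asked whether similar results hold for other types of fuzzy problems.

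Exactness follows from an error bound, [7], and a Slater point gives an error bound in the convex case, [8]. For separable problems, the usual substitutes for convexity are the Shapley–Folkman lemma, [9], [10], [11], and the Steinitz lemma, [12], [13]. Their estimates grow with the number of scalar functions involved. The approximate version in [14] reduces this dependence at the price of a sampling error. A single fuzzy function, however, consists of a continuum of scalar functions.

In this work, we determine how much of the invex theory survives for bounded separable problems, allowing the constraints to be fuzzy too. Let every term have its support in $[0,1]$, and put
$$E(k)=8(m+1)\log_2(8k).$$
We prove the following results.

- **Exactness (Theorem 4).** Suppose that there is a Slater point with margin $\sigma N$, and let $K$ be the number in (4), which is of order $\frac{m+1}{\sigma}\log\frac{m+1}{\sigma}$. If the endpoints of the constraint data lie in $\gamma\mathbb Z$, every penalty parameter $\rho>K/\gamma+2/\sigma$ is exact. Moreover, every infeasible point can then be improved by changing at most $K$ blocks. For exactness, a local condition can replace the grid.
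- **Local solutions are nearly global (Theorem 3a).** A point which cannot be improved in the penalized problem by changing $k$ blocks cannot be improved at all levels by more than $(1+\rho m)E(k)N/k$.
- **Barriers are logarithmic (Theorem 3b).** Every dominating point is reached by one-block moves along which the penalty function exceeds its initial value by at most $2(1+\rho m)E(N)$.
- **Sharpness (Theorem 7).** The dependence on $\sigma$, $k$ and $N$ in these statements is optimal up to constant factors, already for $m=1$.

Under the Slater condition, we also show that the multiplier threshold remains valid up to a logarithmic error (Theorem 5), and we give a finite descent algorithm (Theorem 6).

Our methods are closest to those of bin packing and discrepancy theory. The proof of Theorem 1 adapts the grouping and halving arguments of Karmarkar and Karp [15], Bohus [16], and Eisenbrand, Pálvölgyi and Rothvoß [17]. The last paper proves a logarithmic rounding bound for integer matrices with monotone columns. Newman, Neiman and Nikolov [18] showed that three permutations can have logarithmic discrepancy. Those results concern the rounding of one prescribed fractional point. Here we also have to round a whole path without losing its connectedness (Theorem 2). For the lower bounds, we have to exclude every short improving move, whether or not it is close to a prescribed point (Lemma 4).

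## 2 Notations and Preliminaries

Logarithms are to base 2, and $a^+=\max\{a,0\}$. A fuzzy number $\tilde u$ is a normal, quasi-concave, upper semicontinuous fuzzy subset of $\mathbb R$ with compact support. Its $\alpha$-cuts are intervals $[u^L_\alpha,u^R_\alpha]$.

The set of *levels* is $\Lambda=[0,1]\times\{L,R\}$. We order it totally: first come the pairs $(\alpha,L)$ with $\alpha$ increasing, then the pairs $(\alpha,R)$ with $\alpha$ decreasing. We identify $\tilde u$ with the function
$$u(\alpha,L)=u^L_\alpha,\qquad u(\alpha,R)=u^R_\alpha .$$
Since the cuts are nested, $u$ is a **nondecreasing** element of $\ell^\infty(\Lambda)$. Addition of fuzzy numbers is pointwise, crisp numbers are constants, and the usual order of fuzzy numbers is the pointwise order $\le$. We write $\|\cdot\|$ for the supremum norm. The norm of a tuple is the largest norm of its components.

**Definition 1.** A *dominance relation* is an irreflexive relation $\prec$ on fuzzy numbers such that
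$$\sup_\Lambda(u-u')<0\ \Longrightarrow\ u\prec u'\ \Longrightarrow\ u\le u'.$$

Examples are the relation "$u\le u'$ and $u\ne u'$" and the two relations defining nondominated and weakly nondominated solutions in [6]. We fix an arbitrary dominance relation, so our results cover all these solution concepts.

For a nonempty $Z\subset\Lambda$, let $\operatorname{osc}_Z u=\sup_Zu-\inf_Zu$.

**Lemma 1.** i) The functionals $\sup_Z$, $\inf_Z$ and $\operatorname{osc}_Z$ are additive and positively homogeneous on bounded nondecreasing functions.

ii) If $U:\Lambda\to[0,S]$ and $q\ge1$ is an integer, then $\Lambda$ can be partitioned into at most $q$ nonempty *cells* $Z$ with $\operatorname{osc}_ZU\le S/q$.

**Proof.** If two levels nearly maximize $u$ and $u'$ on $Z$, respectively, then the larger one nearly maximizes both. The same argument applies to infima, and homogeneity is clear. For ii), cut $[0,S]$ into $q$ intervals of equal length and take their nonempty preimages. ∎

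We shall use the connectedness of the graph of a polytope and the following standard fact.

**Lemma 2.** Let $F$ be a polytope and $A$ an affine subspace defined by $r$ equations. Every $s$-dimensional face of $F\cap A$ lies in a face of $F$ of dimension at most $r+s$.

**Proof.** Take $z$ in the relative interior of the given face, and let $F_z$ be the smallest face of $F$ containing $z$. Then $F_z\cap A$ is a face of $F\cap A$ with $z$ in its relative interior, so it is the given face. Its dimension is at least $\dim F_z-r$. ∎

## 3 Separable Fuzzy Functions

Let $X=X_1\times\dots\times X_N$, where the $X_i$ are arbitrary nonempty sets. We call $x_i$ the $i$-th *block* of $x$, and $d_H(x,y)$ denotes the number of blocks in which $x$ and $y$ differ. Let $m\ge 1$ and $p=m+1$. We consider fuzzy functions
$$h_j(x)=\sum_{i=1}^Nh_{ji}(x_i),\qquad j=0,\dots,m,$$
and assume throughout that

**(A1)** every $h_{ji}(\xi)$, $\xi\in X_i$, is a fuzzy number with support in $[0,1]$.

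Uniformly bounded data are brought to this form by translation and scaling. We put $h=(h_0,\dots,h_m)$, $C=\operatorname{conv}h(X)$ and, as before, $E(k)=8p\log(8k)$.

Given finite nonempty sets $Y_i\subset X_i$, let $Q$ be the polytope of arrays $z=(z_{i\xi})_{i\le N,\,\xi\in Y_i}$ with $z_{i\xi}\ge0$ and $\sum_\xi z_{i\xi}=1$ for each $i$. Its vertices are identified with the points of $\prod Y_i$, and adjacent vertices differ in one block. The map $h$ extends affinely to $Q$ by
$$H_j(z)=\sum_{i,\xi}z_{i\xi}h_{ji}(\xi).$$
A face of $Q$ is given by nonempty subsets $Y_i'\subset Y_i$ and has dimension $\sum_i(|Y_i'|-1)$. Hence, on a face of dimension at most $n$, at most $n$ blocks and at most $2n$ coordinates are nonconstant.

**Lemma 3.** Let $n\ge8p$ be real, and let $F$ be a face of $Q$ of dimension at most $n$. There is a linear map $\Phi$ with at most $n/2-1$ real components such that
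$$z,z'\in F,\quad \Phi z=\Phi z'\quad\Longrightarrow\quad\|H(z)-H(z')\|\le8p .$$

**Proof.** Let $U_j$ be the sum of $h_{ji}(\xi)$ over the coordinates $(i,\xi)$ which are nonconstant on $F$. Then $0\le U_j\le2n$. By Lemma 1 with $q=\lceil n/(4p)\rceil$, there are at most $q$ cells covering $\Lambda$, on each of which $U_j$ has oscillation at most $8p$. Choose one level in each cell.

Let $\Phi z$ list, for all $j$, the values of $H_j(z)$ at the levels chosen for $j$. The number of components is at most $pq\le n/4+p\le n/2-1$.

If $\Phi z=\Phi z'$, then $H_j(z)-H_j(z')$ vanishes at a point of each cell. It is a combination of the summands of $U_j$ with coefficients in $[-1,1]$. By Lemma 1 i), its oscillation on a cell does not exceed that of $U_j$. ∎

The first theorem says that a step of relative length $k/N$ toward any point of $C$ can be imitated by changing $k$ blocks, with an error independent of $N$.

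**Theorem 1.** Assume (A1). For every $x\in X$, $u\in C$ and integer $1\le k\le N$, there is $z\in X$ such that $d_H(x,z)\le k$ and
$$\Big\|h(z)-\Big(1-\frac kN\Big)h(x)-\frac kNu\Big\|\le E(k).\tag{1}$$

**Proof.** Choose finite sets $Y_i\ni x_i$ so that $u=H(\zeta)$ for some $\zeta\in Q$, and put $z^0=(1-\frac kN)x+\frac kN\zeta$. For $z\in Q$, with sums over the pairs $(i,\xi)$ such that $\xi\ne x_i$, define
$$|z|=\sum z_{i\xi},\qquad A_j(z)=\sum z_{i\xi}h_{ji}(\xi),\qquad B_j(z)=\sum z_{i\xi}h_{ji}(x_i).$$
Then $H_j(z)=h_j(x)+A_j(z)-B_j(z)$, the functions $A_j(z)$ and $B_j(z)$ are nondecreasing, and $|z^0|\le k$.

*Removing the dependence on $N$.* The function $A_j(z^0)+B_j(z^0)$ has values in $[0,2k]$. Partition $\Lambda$ into at most $k$ cells on which its oscillation is at most 2. By Lemma 1 i), the infima and suprema of $A_j(z)$ and $B_j(z)$ over these cells are linear in $z\in Q$.

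Consider the polytope of all $z\in Q$ at which these numbers (at most $4pk$ in all) and $|z|$ have the same values as at $z^0$. By Lemma 2, a vertex $z^1$ of it lies in a face of $Q$ of dimension at most $4pk+1\le8pk$. On a cell $Z$, the functions $A_j(z^1)$ and $A_j(z^0)$ take values in the same interval of length $\operatorname{osc}_ZA_j(z^0)$, and likewise for $B_j$. Adding the two oscillations gives $\|H(z^1)-H(z^0)\|\le2$.

*Halving the dimension.* Suppose that the current point $z$ lies in a face $F$ of dimension at most $n$, where $n\ge8p$. With $\Phi$ from Lemma 3, replace $z$ by a vertex of
$$\{z'\in F:\ \Phi z'=\Phi z,\ |z'|=|z|\}.$$
The new point lies in a face of dimension at most $n/2$, and $H$ changes by at most $8p$. Starting with $n=8pk$, we reach $n<8p$ after $\lfloor\log k\rfloor+1$ steps.

Now fewer than $8p$ blocks are not concentrated on a single element. Reset them to $x_i$. This changes $H$ by at most $8p$ and does not increase $|z|$. We obtain a vertex $z$ with $d_H(x,z)=|z|\le k$, and the total error is at most $2+8p(\log k+2)\le E(k)$. ∎

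Points obtained in this way for neighbouring values of $k$ may be far apart. The next theorem provides a connected sequence with an error of the same order as in the case $k=N$.

**Definition 2.** A *one-block path* is a finite sequence in $X$ whose consecutive terms differ in at most one block. A block may change several times.

**Theorem 2.** Assume (A1). Any $x,y\in X$ are joined by a one-block path such that each of its points $z$ satisfies
$$\min_{0\le t\le1}\|h(z)-(1-t)h(x)-th(y)\|\le2E(N).\tag{2}$$

**Proof.** Take $Y_i=\{x_i,y_i\}$. For $z\in Q$, define its *deviation* as the left side of (2) with $H$ in place of $h$. This is a convex function of $z$ and a 1-Lipschitz function of $H(z)$.

Call a polygonal path in $Q$ from $x$ to $y$ an $(n,D)$-*path* if each of its segments lies in a face of dimension at most $n$ and all its points have deviation at most $D$. The straight segment is an $(8pN,0)$-path. We claim that, for $n\ge8p$, an $(n,D)$-path can be converted into an $(n/2,D+16p)$-path.

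*Moving the breakpoints.* The smallest face $F_w$ containing a breakpoint $w$ has dimension at most $n$. Let $\Phi$ be its map from Lemma 3, and replace $w$ by a vertex of $\{z\in F_w:\Phi z=\Phi w\}$. The new point lies in a face of dimension at most $n/2$. It also belongs to every face which contained $w$, so consecutive breakpoints still share a face of dimension at most $n$. The endpoints $x,y$ do not move. By convexity, the new path has deviation at most $D+8p$.

*Replacing the segments.* Let $w,w'$ be consecutive new breakpoints in a face $F$ of dimension at most $n$. With the map $\Phi$ of $F$, form the polytope
$$\Pi=\{(z,t)\in F\times[0,1]:\ \Phi z=(1-t)\Phi w+t\Phi w'\}.$$
By Lemma 3, $z$ has deviation at most $D+16p$ whenever $(z,t)\in\Pi$. By Lemma 2, every edge of $\Pi$ projects into a face of $Q$ of dimension at most $n/2$.

The smallest face $F_w$ containing $w$ now has dimension at most $n/2$. The set $\Pi\cap(F_w\times\{0\})$ is a nonempty face of $\Pi$, so we can join $(w,0)$ to a vertex of $\Pi$ by a segment inside it. Do the same for $(w',1)$, and join the two vertices along edges of $\Pi$. The projection of this path to $Q$ is the required replacement for $[w,w']$. This proves the claim.

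After $\lfloor\log N\rfloor+1$ applications of the claim, we have $n<8p$. Replace each breakpoint by a vertex of its smallest face, and join consecutive vertices along edges of their common face of dimension less than $8p$. On such a face, $H$ varies by at most $8p$. The vertices visited form a one-block path with deviation at most $16p(\log N+1)+8p\le2E(N)$. ∎

## 4 The Separable Fuzzy Optimization Problem and its Optimality

Write $f=h_0$ and $g_j=h_j$ for $j\ge1$, and let $b_1,\dots,b_m$ be fuzzy numbers. We consider the problem
$$f(x)\to\min\quad\text{s.t.}\quad g_j(x)\le b_j,\ \ j=1,\dots,m,\quad x\in X,\tag{FO}$$
with feasible set $\Omega$. It includes bounded integer and mixed-integer linear programs with arbitrary fuzzy coefficients.

For $u=(u_0,\dots,u_m)\in C$ and $\rho\ge0$, put
$$v_j(u)=\sup_\Lambda(u_j-b_j)^+,\qquad v(u)=\sum_{j=1}^mv_j(u),\qquad P(u,\rho)=u_0+\rho v(u).$$
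For $u=h(x)$, we write $v_j(x)$, $v(x)$ and $P(x,\rho)$. The penalized problem is
$$P(x,\rho)\to\min,\qquad x\in X.\tag{FP($\rho$)}$$
For crisp constraints, $P$ is the absolute value penalty function of [6]. At each level, $P$ is convex in $u$, and
$$\|P(u,\rho)-P(u',\rho)\|\le(1+\rho m)\|u-u'\|.\tag{3}$$

**Definition 3.** A point $x\in\Omega$ is *nondominated* in (FO) if no $y\in\Omega$ satisfies $f(y)\prec f(x)$. A point $x\in X$ is *$k$-locally nondominated* in (FP($\rho$)) if no $y\in X$ with $d_H(x,y)\le k$ satisfies $P(y,\rho)\prec P(x,\rho)$. For $k\ge N$, we say that it is *nondominated* in (FP($\rho$)).

Invexity is used to pass from stationary points to global solutions. The following theorem takes its place.

**Theorem 3.** Assume (A1), and let $\rho\ge0$.

a) Let $x$ be $k$-locally nondominated in (FP($\rho$)), where $1\le k\le N$. If $u\in C$ and $c\in\mathbb R$ satisfy $P(u,\rho)+c\le P(x,\rho)$, then
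$$c\le(1+\rho m)\frac{E(k)}{k}N .$$
In particular, this bound holds if $f(y)+c\le f(x)$ for some $y\in\Omega$.

b) If $P(y,\rho)\le P(x,\rho)$, there is a one-block path from $x$ to $y$ all of whose points $z$ satisfy
$$P(z,\rho)\le P(x,\rho)+2(1+\rho m)E(N).$$

**Proof.** a) By convexity and (3), the point $z$ of Theorem 1 satisfies
$$P(z,\rho)\le P(x,\rho)-\frac{ck}N+(1+\rho m)E(k).$$
If $c$ exceeded the stated bound, we would have $P(z,\rho)\prec P(x,\rho)$, a contradiction. For the last assertion, take $u=h(y)$ and use $f(x)\le P(x,\rho)$.

b) Apply convexity and (3) to the path of Theorem 2. ∎

## 5 Exactness Property of the Absolute Value Penalty Function Method

We now add the Slater condition:

**(A2)** there are $x^\circ\in X$ and $\sigma\in(0,1]$ such that $g_j(x^\circ)+\sigma N\le b_j$ for all $j$.

Define
$$K=\Big\lceil\frac{32p}\sigma\log\frac{128p}\sigma\Big\rceil.\tag{4}$$
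Then
$$E(k)\le\sigma k/2\qquad\text{for all }k\ge K.\tag{5}$$
Indeed, let $S=16p/\sigma$ and $k_0=2S\log(8S)$. Since $2\log(8S)\le8S$, we have $\log(8k_0)\le2\log(8S)$. Thus $k_0/\log(8k_0)\ge S$, and $k/\log(8k)$ increases for $k\ge1$.

We first prove a nonconvex counterpart of Robinson's error bound [8].

**Proposition 1.** Assume (A1) and (A2). For every $x\in X$ and integer $k\ge K$, there is $z\in X$ with $d_H(x,z)\le k$ and
$$v_j(z)\le\big(v_j(x)-\sigma k/2\big)^+,\qquad j=1,\dots,m.\tag{6}$$
Consequently,
$$d_H(x,\Omega)\le K+\frac2\sigma\max_jv_j(x).\tag{7}$$

**Proof.** If $k\ge N$, take $z=x^\circ$. Otherwise, apply Theorem 1 with $u=h(x^\circ)$. By (A2) and (5),
$$g_j(z)-b_j\le\Big(1-\frac kN\Big)v_j(x)-\sigma k+E(k)\le v_j(x)-\frac{\sigma k}2 .$$
This gives (6). For (7), take $k=\max\{K,\lceil2\max_jv_j(x)/\sigma\rceil\}$. ∎

By (A1), $\|f(x)-f(z)\|\le d_H(x,z)$. Also, $\sum_j\min\{v_j,a\}\ge\min\{v,a\}$ for $a\ge0$. Hence the case $k=K$ gives, for every $x$, a point $z$ with
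$$d_H(x,z)\le K,\qquad f(z)\le f(x)+K,\qquad v(z)\le v(x)-\min\{v(x),\sigma K/2\}.\tag{8}$$

Exactness also requires a hypothesis on points whose violation is very small:

**(A3)** there are $\gamma>0$ and $\beta\ge0$ such that, whenever $0<v(x)<\gamma$, some $y\in\Omega$ satisfies $f(y)\le f(x)+\beta v(x)$.

We say that the constraints have *grid data with mesh $\gamma$* if all endpoints of all cuts of the $h_{ji}(\xi)$ and $b_j$, $j\ge1$, lie in $\gamma\mathbb Z$. The membership values themselves are unrestricted. In this case $v(x)\in\gamma\mathbb Z$, so (A3) holds with $\beta=0$.

**Theorem 4.** Assume (A1) and (A2).

a) If $\rho>2/\sigma$, every $K$-locally nondominated point $x$ of (FP($\rho$)) satisfies $v(x)\le K/\rho$.

b) Suppose also that (A3) holds, and let
$$\rho>\bar\rho:=\max\Big\{\beta,\ \frac K\gamma+\frac2\sigma\Big\}.$$
Then (FO) and (FP($\rho$)) have the same nondominated solutions.

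c) For grid data with mesh $\gamma$ and $\rho>K/\gamma+2/\sigma$, the conclusion of b) holds, and every $K$-locally nondominated point of (FP($\rho$)) is feasible.

**Proof.** a) The point $z$ in (8) satisfies
$$P(z,\rho)\le P(x,\rho)+K-\min\{\rho v(x),\rho\sigma K/2\}.$$
If $v(x)>K/\rho$, the minimum exceeds $K$. Then $P(z,\rho)\prec P(x,\rho)$, a contradiction.

b) Every infeasible $x$ admits $y\in\Omega$ with $f(y)\le f(x)+\bar\rho v(x)$. This follows from (A3) if $v(x)<\gamma$ and from (7) otherwise. Therefore
$$\sup_\Lambda\big(f(y)-P(x,\rho)\big)<0.\tag{9}$$
Since $P(\cdot,\rho)=f$ on $\Omega$, every nondominated solution of (FP($\rho$)) is feasible, and hence nondominated in (FO).

Conversely, let $\hat x$ be nondominated in (FO), and suppose that $P(x,\rho)\prec f(\hat x)$. Then $x$ is infeasible and $P(x,\rho)\le f(\hat x)$. The point $y$ in (9) satisfies $f(y)\prec f(\hat x)$, a contradiction.

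c) Part b) applies with $\beta=0$. By a), a $K$-locally nondominated point has $v(x)<\gamma$, and so $v(x)=0$. ∎

**Remark 1.** The only property of the objective used in Theorem 4 is $\|f(x)-f(y)\|\le d_H(x,y)$. The theorem therefore holds for nonseparable objectives with this property.

**Example 1.** Condition (A3) cannot be dropped, even for crisp data. Let $N=m=1$, $X=[0,\frac12]\cup\{1\}$ and $b_1=\frac12$. Put $f(x)=\frac12-x$ and $g_1(x)=\frac12+x^2$ on $[0,\frac12]$, and $f(1)=1$, $g_1(1)=0$. Then (A1) and (A2) hold and the solution is $0$. However, for every $\rho$, we have $P(x,\rho)<P(0,\rho)$ for small $x>0$.

We next consider the threshold given by Lagrange multipliers. A *ranking function* is a positive linear functional $w$ on $\ell^\infty(\Lambda)$ with $w(1)=1$. Put
$$\operatorname{val}(w)=\inf\{w(u_0):u\in C,\ v(u)=0\}.$$
A *multiplier for $w$* is a tuple $\mu=(\mu_1,\dots,\mu_m)$ of positive linear functionals such that
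$$\operatorname{val}(w)=\inf_{x\in X}\Big[w(f(x))+\sum_j\mu_j\big(g_j(x)-b_j\big)\Big].\tag{10}$$

The Lagrange duality theorem [19, Section 8.6] states that a convex program with finite value and a Slater point has no duality gap and that its dual optimum is attained. Applied on $C$, it shows that multipliers exist under (A2). For crisp constraints, the numbers $\mu_j(1)$ are the ordinary optimal dual variables. Define
$$\rho_L=\sup_w\ \inf\{\max_j\mu_j(1):\ \mu\text{ is a multiplier for }w\}.$$
Inserting $x^\circ$ in (10) gives $0\le N-\sigma N\sum_j\mu_j(1)$, so $\rho_L\le1/\sigma$.

**Theorem 5.** Assume (A1) and (A2).

a) If $\rho>\rho_L$ and $1\le k\le N$, every $k$-locally nondominated point $x$ of (FP($\rho$)) satisfies
$$v(x)\le\frac{1+\rho m}{\rho-\rho_L}\cdot\frac{E(k)}kN .$$

b) For every $x\in X$, there is $y\in\Omega$ such that
$$f(y)\le P(x,\rho_L)+K+1+(1+2/\sigma)E(N).$$

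**Proof.** We first show that, for every $x\in X$ and $\eta>0$, there is $u\in C$ with
$$v(u)=0,\qquad u_0\le P(x,\rho_L)+\eta.\tag{11}$$
Otherwise, the nonempty convex set $\{u_0:u\in C,\ v(u)=0\}$ misses the open convex set
$$\{a\in\ell^\infty(\Lambda):\ \sup_\Lambda(a-P(x,\rho_L))<\eta\}.$$
The latter is stable under subtraction of nonnegative functions. A nonzero separating functional is therefore positive and can be normalized to a ranking function $w$. Separation gives
$$\operatorname{val}(w)\ge w(f(x))+\rho_Lv(x)+\eta .$$
By (10), however, $\operatorname{val}(w)\le w(f(x))+\max_j\mu_j(1)\,v(x)$ for every multiplier $\mu$ for $w$. Taking the infimum over $\mu$ gives a contradiction.

For a), note that (11) gives $P(u,\rho)+(\rho-\rho_L)v(x)-\eta\le P(x,\rho)$. Apply Theorem 3a and let $\eta\to0$.

For b), take $\eta=1$. Theorem 1 with $k=N$ gives $z\in X$ with $\|h(z)-u\|\le E(N)$. Then $v_j(z)\le E(N)$ for all $j$. By (7), some $y\in\Omega$ satisfies $d_H(y,z)\le K+2E(N)/\sigma$, and this $y$ has the required property. ∎

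## 6 The Convergence of the Penalty Function Method

The algorithm of [6] increases $\rho$ until the violation falls below a tolerance $\delta$. Under (A1) and (A2), an adequate $\rho$ can be fixed at the start, and each step involves only $k$ blocks. A fuzzy number $a$, the aspiration level, selects the part of the nondominated set to be approached.

**Algorithm.**

> Given $\delta>0$, a fuzzy number $a$, an integer $k$ and any starting point $x\in X$;
> set $\rho=\max\{4/\sigma,(K+1)/\delta\}$ and $\psi(\cdot)=\sup_\Lambda(P(\cdot,\rho)-a)$;
> WHILE there is $z\in X$ with $d_H(x,z)\le k$ and $\psi(z)\le\psi(x)-1$, replace $x$ by $z$;
> RETURN $x$.

**Theorem 6.** Assume (A1), (A2) and $K\le k\le N$. Put $\varepsilon_k=(1+(1+\rho m)E(k))/k$. The algorithm stops after at most $(1+\rho m)N$ replacements, at a point $x$ with
$$v(x)<\delta,\qquad\psi(x)\le\inf_X\psi+\varepsilon_kN .$$
In particular, no $y\in\Omega$ satisfies $f(y)+c\le f(x)$ with $c>\varepsilon_kN$. If $f(y)\le a$ for some $y\in\Omega$, then $f(x)\le a+\varepsilon_kN$. For grid data with mesh $\gamma\ge\delta$, the point $x$ is feasible.

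**Proof.** By (A1) and (3), any two values of $\psi$ differ by at most $(1+\rho m)N$. This bounds the number of replacements.

Let $x$ be the final point. If $v(x)\ge\delta$, the point $z$ in (8) satisfies
$$\psi(z)\le\psi(x)+K-\min\{K+1,2K\}=\psi(x)-1,$$
which is impossible.

Next, $\psi(x)$ is a convex and $(1+\rho m)$-Lipschitz function of $h(x)$. For any $y\in X$, Theorem 1 with $u=h(y)$ and the stopping rule give a point $z$ with
$$\psi(x)-1<\psi(z)\le\psi(x)+\frac kN\big(\psi(y)-\psi(x)\big)+(1+\rho m)E(k).$$
Thus $\psi(x)\le\psi(y)+\varepsilon_kN$. For feasible $y$, the inequality $f(y)+c\le f(x)$ implies $\psi(y)\le\psi(x)-c$, and $f(y)\le a$ implies $\psi(y)\le0$. The remaining assertions follow. ∎

The value of $k$ needed to make $\varepsilon_k$ smaller than a given number does not depend on $N$ or on the membership functions.

## 7 The Choice of the Penalty Parameter and the Sharpness of the Bounds

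For crisp, triangular or trapezoidal data, Theorem 1 holds without a logarithm. It suffices to fix four levels of each $H_j$, together with $|z|$, and to apply Lemma 2 once, which gives the error $4p+1$. We now show that general membership functions force the logarithms in Theorems 3 and 4.

Fix integers $T\ge2$ and $\nu\ge1$, and put
$$M=2^{24T}-1,\qquad N=\nu(M+T),\qquad\gamma=1/13 .$$
Consider the $M$ half-open dyadic subintervals $I$ of $[0,1)$ of lengths $1,\frac12,\dots,2^{-(24T-1)}$. Order them in three ways, indexed by $\pi=1,2,3$: by left endpoint $l_I$, by midpoint $c_I$, and by right endpoint $r_I$. Ties are broken arbitrarily. Also partition them arbitrarily into groups $G$ with $2T\le|G|\le4T$.

All blocks are binary. There are $\nu$ blocks for each interval and $\nu T$ auxiliary blocks. For $x\in\{0,1\}^N$, let $n_I$ be the number of ones among the blocks of $I$, and let $t$ be the number of ones among the auxiliary blocks. Put $\theta=\frac1M\sum_In_I$.

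Let $S_\pi(s)$ be the sum of $n_I$ over the first $s$ intervals in the order $\pi$, and define
$$R_{\pi,s}=2S_\pi(s)-S_\pi(\min\{2s,M\})-S_\pi\big((2s-M)^+\big),\qquad s=0,\dots,M.$$
Let $e(x)$ be the largest value of the following linear forms in $x$:
$$\pm R_{\pi,s}-t\quad(\text{all }\pi,s),\qquad\qquad t-\sum_{I\in G}n_I\quad(\text{all }G).\tag{12}$$
We denote the points with all blocks equal to 0 and to 1 by $\mathbf 0$ and $\mathbf 1$.

**Lemma 4.** We have $e(\mathbf 1)\le-\nu T$. If $\theta\le\frac12$, then $e(x)\ge T\theta$, and $e(x)>0$ unless $x=\mathbf 0$.

**Proof.** At $\mathbf 1$, we have $S_\pi(s)=\nu s$, so every $R_{\pi,s}$ vanishes. Moreover, $t=\nu T$ and each group sum is at least $2\nu T$. This proves the first assertion.

Let $\theta\le\frac12$ and $e=e(x)$. There are at least $M/(4T)$ groups, so some group sum is at most $4T\theta$. Hence $t\le e+4T\theta$, and
$$|R_{\pi,s}|\le t+e\le2e+4T\theta .$$
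Put $D_\pi(s)=S_\pi(s)-\theta s$. Then
$$R_{\pi,s}=2D_\pi(s)-D_\pi(\min\{2s,M\})-D_\pi\big((2s-M)^+\big).$$
One of the last two terms is zero, because $D_\pi(0)=D_\pi(M)=0$. Taking $s$ which maximizes $|D_\pi(s)|$, we obtain
$$\max_s|D_\pi(s)|\le2e+4T\theta.\tag{13}$$

The Haar function
$$\chi_I(\tau)=1_{\{l_I\le\tau\}}-2\cdot1_{\{c_I\le\tau\}}+1_{\{r_I\le\tau\}}$$
equals $1$ on the left half of $I$, $-1$ on its right half and $0$ elsewhere. For fixed $\tau$, each of the three conditions selects an initial segment of the corresponding order. Therefore (13) gives
$$\sum_I(n_I-\theta)\chi_I(\tau)\le4(2e+4T\theta).\tag{14}$$

We choose $\tau$ by following signs down the tree, a familiar device in discrepancy theory (see, for example, [20]). Starting from $[0,1)$, pass to the left half of the current interval $I$ if $n_I\ge1$, and to its right half otherwise. After $24T$ steps, take $\tau$ in the remaining interval.

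Each of the $24T$ intervals $I$ containing $\tau$ contributes $|n_I-\theta|\ge\theta$ to the left side of (14), and the others contribute zero. Thus $24T\theta\le8e+16T\theta$, that is, $e\ge T\theta$. Finally, if $\theta=0$ and $x\ne\mathbf 0$, the group forms give $e\ge t\ge1$. ∎

**Lemma 5.** There are fuzzy numbers $\varphi_i(0),\varphi_i(1)$, with all endpoints in $\gamma\mathbb Z\cap[0,1]$, such that $\varphi(x)=\sum_i\varphi_i(x_i)$ satisfies
$$\sup_\Lambda\big(\varphi(x)-\varphi(\mathbf 0)\big)=\gamma e(x).$$

**Proof.** Number the forms (12) by $\ell=1,\dots,\bar\ell$. First list the six strings $\pm R_{\pi,s}-t$, each with $s$ increasing, and then the group forms. Let $\kappa_i(\ell)$ be the coefficient of $x_i$ in form $\ell$, and put $\kappa_i(0)=0$. Write $\kappa_i=\kappa_i^1-\kappa_i^0$, where $\kappa_i^1(\ell)$ and $\kappa_i^0(\ell)$ are the total rise and the total fall of this sequence up to $\ell$. Both are nonnegative, nondecreasing and integer-valued.

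If block $i$ belongs to the interval of rank $q$ in the order $\pi$, its coefficient in $R_{\pi,s}$ is
$$2\cdot1_{\{q\le s\}}-1_{\{q\le2s\}}-1_{\{q\le2s-M\}} .$$
This vanishes at $s=0$ and $s=M$, and its total rise and total fall are each at most 2. The group forms add at most 1 to each total, so both totals are at most 13. For an auxiliary block, they are at most 2.

For $\xi\in\{0,1\}$, define the $\alpha$-cut of $\varphi_i(\xi)$ to be
$$[\gamma\kappa_i^\xi(\ell),\ \gamma\kappa_i^\xi(\bar\ell)]\qquad\text{for }(\ell-1)/\bar\ell<\alpha\le\ell/\bar\ell,$$
with $\ell=1$ at $\alpha=0$. These nested cuts define fuzzy numbers. The values of $\varphi(x)-\varphi(\mathbf 0)$ are exactly the values of the forms (12) multiplied by $\gamma$. ∎

**Theorem 7.** Let $T\ge2$, $\nu\ge1$, $k=(M-1)/2$ and $c_0=1/5000$.

a) The problem
$$\sum_ix_i\to\min\quad\text{s.t.}\quad\varphi(x)\le\varphi(\mathbf 0)-\gamma,\quad x\in\{0,1\}^N,$$
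satisfies (A1), has grid data with mesh $1/13$, and satisfies (A2) with $\sigma=\gamma T/(2(M+T))$. Its penalization is not exact for any $\rho\le c_0\sigma^{-1}\log(1/\sigma)$. Moreover, $k\ge c_0\sigma^{-1}\log(1/\sigma)$, and the infeasible point $\mathbf 0$ is $k$-locally nondominated in (FP($\rho$)) for every $\rho\ge0$.

b) Consider the objective $f=\varphi$ with the vacuous constraint $0\le N$, so that $P(\cdot,\rho)=f$. Then $\mathbf 0$ is $k$-locally nondominated, although
$$f(\mathbf 1)+c_0\frac{\log k}kN\le f(\mathbf 0).$$

c) In the problem of b) with $\nu=1$, every one-block path from $\mathbf 0$ to a point dominating it contains a point $z$ with
$$\sup_\Lambda\big(f(z)-f(\mathbf 0)\big)\ge c_0\log N .$$

**Proof.** We use Lemmas 4 and 5 throughout. Note that $k\ge M/3$ and $T\le M$.

a) We have $\varphi(\mathbf 1)\le\varphi(\mathbf 0)-\gamma\nu T$ and $\gamma(\nu T-1)\ge\gamma\nu T/2=\sigma N$. Thus (A2) holds with $x^\circ=\mathbf 1$.

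A feasible point has $e(x)\le-1$, hence $\theta>\frac12$, and so its objective value exceeds $M/2$. On the other hand, $P(\mathbf 0,\rho)=\rho\gamma$. For $\rho\le M/(2\gamma)$, the point $\mathbf 0$ therefore dominates every feasible point in (FP($\rho$)), including the optimal solutions of (FO).

If $1\le d_H(x,\mathbf 0)\le k$, then $e(x)>0$. Both the objective value and the violation at $x$ exceed those at $\mathbf 0$, so $\mathbf 0$ is $k$-locally nondominated for every $\rho$.

Finally, $1/\sigma\le52M/T$ and $\log(1/\sigma)\le24T+5\le27T$. Hence
$$c_0\sigma^{-1}\log(1/\sigma)\le1404c_0M\le M/3\le k\le M/(2\gamma).$$

b) If $1\le d_H(x,\mathbf 0)\le k$, then $e(x)>0$, so $f(x)\le f(\mathbf 0)$ fails. The improvement at $\mathbf 1$ is at least $\gamma\nu T=\gamma TN/(M+T)$. Since $T\ge(\log k)/24$ and $M+T\le6k$, it is at least $N\log k/(1872k)$.

c) A dominating point is different from $\mathbf 0$ and has $e\le0$, so it has $\theta>\frac12$. Each move changes $\sum_In_I$ by at most 1. Hence the path contains a point $z$ with $\sum_In_I=k$. There $\frac13\le\theta\le\frac12$, and so $\gamma e(z)\ge T/39$. It remains to note that $\log N\le24T+1\le25T$. ∎

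As $T\to\infty$, we have $\sigma\to0$ and $k\to\infty$, while the mesh stays fixed. In a) and b), the parameter $\nu$ makes $N$ arbitrarily large without changing $\sigma$ or $k$.

## 8 Conclusions

For bounded separable fuzzy problems, the nesting of the $\alpha$-cuts can replace invexity in the analysis of the absolute value penalty function method, at a logarithmic cost. With a Slater point and grid data, the method is exact above a threshold independent of the number of blocks, even when the constraints are fuzzy. Without these two assumptions, blockwise local solutions of the penalized problem are still nearly global, and barriers have at most logarithmic height. For a fixed number of constraints, the three orders obtained are optimal.

We have not determined the best dependence on $m$, and Theorem 2 gives no bound on the length of the path. In particular, it remains open whether a logarithmic barrier can be achieved with each block changed only once.
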